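# FOURTH-ROOT ROUNDING OF MULTI-COMMODITY FLOWS

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We show that a multi-commodity flow with integer demands can be rounded to an integer flow of no greater cost, so that the load of every edge grows by at most

$$O\Big(\min\big\{\,n^{1/4}\log^{5/4}n,\ \ N^{1/4}\sqrt{\log (2N)\,\log n}\,\big\}\Big). \tag{1}$$

Here $n$ is the number of nodes and $N$ is the total demand. The network is directed or undirected, has no parallel edges, and has nonnegative costs common to all commodities. The algorithm is deterministic and uses polynomially many arithmetic operations.

For rounding that does not increase the cost, the exponent $1/4$ is best possible in both terms: some flows with $N=\Theta(n)$ need error $\Omega(n^{1/4}/\log n)$. When only the largest load matters and costs are ignored, we prove a lower bound of $\Omega(n^{1/8}/\log n)$ in directed networks, and leave the exact exponent open. Using a single-source theorem of Kumar and Swamy [11], we also obtain unsplittable flows for arbitrary demands. Their error is $\min\{n,k\}^{1/4}$ times the largest demand, up to factors logarithmic in $n$, where $k$ is the number of commodities.

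The question comes from the concurrent flow algorithm of Tardos [17]. That algorithm scales the total demand to 1 and keeps all flows integer multiples of a parameter $\sigma\le\epsilon^2/(8m)$, where $m$ is the number of edges. It ends with a flow on nearly shortest paths whose largest load is within $O(\epsilon)$ of the minimum. How large can $\sigma$ be if such a flow is to exist? For demands that are multiples of $\sigma$, randomized rounding allows $\sigma$ of order $\epsilon^2/\log n$. Our bound allows $\sigma$ of order $(\epsilon/\log(n/\epsilon))^{4/3}$.

The randomized rounding of Raghavan and Thompson [16] has error $O(\sqrt{C\log n}+\log n)$, where $C\le N$ is the largest load. For flows on paths with at most $\Delta<n$ edges, Karp et al. [10] obtain error $\Delta$, and Bansal and Nagarajan [2] obtain $O(\sqrt\Delta\log n)$. These bounds are better than (1) when loads are small or paths are short. In the worst case they give $\sqrt N$ and $\sqrt n$ up to logarithmic factors, and we know of no smaller exponent for general networks. Constant error is known for special classes [1, 14]. The general methods above select among the paths of the given flow, and no such method can beat the square root (see Section 6). Ours lets commodities exchange parts of their paths.

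The closest earlier result is by Bodwin et al. [4], who show that the worst-case hereditary discrepancy of a system of unique shortest paths is $n^{1/4}$, up to logarithmic factors. Their upper bound requires that no two paths separate and meet again, which fails already for two paths of one commodity. Our lower bounds adapt their approach.

## 2 Definitions and Preliminaries

This section fixes the notation and collects the known facts that we use. Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ arcs. There are no parallel arcs, so $\log m=O(\log n)$. Commodity $i$ has a source $s_i$, a sink $t_i$ and a demand $d_i>0$.

A *multi-commodity flow* $f$ consists of a nonnegative flow $f_i$ of value $d_i$ from $s_i$ to $t_i$ for each $i$. As in [17], these flows may contain cycles. The *load* of an arc is $f(e)=\sum_i f_i(e)$. Given arc costs $c$, the *cost* of $f$ is $c(f)=\sum_e c(e)f(e)$. The flow is *integer* if every $f_i$ is, and *unsplittable* if every $f_i$ uses a single path. In an undirected network $f_i(e)$ has a sign, and the load is $\sum_i|f_i(e)|$. Networks are directed unless stated otherwise.

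In running times, a comparison or an evaluation of $\lfloor\cdot\rfloor$, $\sqrt{\cdot}$, $\exp$ or $\ln$ counts as one arithmetic operation.

The first fact is the classical integrality theorem for network flows.

**Theorem 2.1** *Let $y:E\to\mathbb R_{\ge0}$ have integer net flow at every node. Then $y$ is a convex combination of integer vectors with the same net flows, each lying between $\lfloor y\rfloor$ and $\lceil y\rceil$. Such a combination can be found with polynomially many operations.*

**Theorem 2.2** (Kumar and Swamy [11, Theorem 4.6]) *Let $y$ be a flow in an acyclic network from one source to $q$ terminals with demands at most 1. For any nonnegative costs there is an unsplittable flow for these demands that costs no more than $y$ and differs from $y$ by $O(\log 2q)$ on every arc.*

In an acyclic network, node potentials make any cost vector nonnegative while shifting the costs of all these flows equally. So no hyperplane separates $y$ from the unsplittable flows within this distance of it, and $y$ is a convex combination of them. Terminals may share a node, since each can be moved to a new leaf.

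**Theorem 2.3** (Meyer and Pajor [15]) *The intersection of the unit $\ell_1$-ball with an $s$-dimensional linear subspace has $s$-dimensional volume at most $2^s/s!$.*

To treat integer and unsplittable flows together, we give commodity $i$ a *unit* $w_i\in(0,1]$ such that $d_i/w_i$ is an integer. For integer flows all units are 1. Decompose every $f_i$ into simple paths and cycles, and set the cycles aside. A path $P$ goes from $s(P)$ to $t(P)$ and carries flow $w_Px_P$, where $w_P$ is the unit of its commodity. The numbers $x_P$ of each commodity sum to an integer. We call $P$ *fractional* if $x_P$ is not an integer.

**Lemma 2.4** *The numbers $x_P$ can be changed so that at most $2m$ paths are fractional, without changing any load or any commodity's sum.*

**Proof:** Suppose that $r>2m$ paths are fractional. A commodity with a fractional path has at least two. Keeping the sums and the loads fixed therefore imposes at most $r/2+m<r$ linear equations on a change of these $r$ numbers. Move along a nonzero solution until one of the numbers becomes an integer, and repeat. □

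After applying the lemma, we fix $\lfloor x_P\rfloor$ units on each path and remove them. There remain $p\le 2m$ paths, each with $0<x_P<1$. Either none remain or $p\ge2$. Assume the latter, and put

$$\lambda=\sqrt{\min\{p,\ 8n\ln p\}},\qquad R=241\lambda .$$

## 3 Relaxed path decompositions

If several paths pass through a node $h$, we need not remember the paths themselves. It is enough to know their total flow into $h$ and their total flow out of $h$, since any route to $h$ can be continued by any route from $h$. In this section we choose a few such nodes and show that this freedom gives many ways to change $x$ with little effect on the loads. A similar division into short pieces and trees at a few nodes is used for shortest paths in [9].

**Lemma 3.1** *We can find at most $2\lambda$ nodes, called hubs, with the following property. Among any $r$ of the paths that contain no hub, at most $r/8$ arcs lie on more than $\lambda$ of these paths.*

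**Proof:** Suppose that $\lambda=\sqrt p$. While some arc lies on more than $\lambda$ paths without a hub, make its tail a hub. This happens at most $p/\lambda=\lambda$ times, and afterwards no such arc is left.

Suppose that $\lambda=\sqrt{8n\ln p}$. Call a path long if it has more than $\lambda/8$ arcs. In any nonempty family of long paths, some node lies on more than a $\lambda/(8n)$ fraction of them. Choose such nodes greedily. After $j\ge1$ choices, fewer than $p\exp(-j\lambda/(8n))$ long paths have no hub, so $\lceil\lambda\rceil\le2\lambda$ hubs meet all long paths. Any $r$ remaining paths have at most $r\lambda/8$ arcs, counted with multiplicity, and the claim follows. □

A path without a hub is *free*. Assign every other path to one hub on it, and let $\mathcal P_h$ be the set of paths assigned to $h$. A *relaxed decomposition* $(x,y)$ consists of numbers $x_P\in[0,1]$ and, for each hub $h$, two nonnegative functions $y_h^-$ and $y_h^+$ on the arcs. They must satisfy the following equations.

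1. The numbers $x_P$ of each commodity have their initial sum.
2. The net flow of $y_h^-$ out of each node $v\ne h$ is the sum of $w_Px_P$ over the paths $P\in\mathcal P_h$ with $s(P)=v$.
3. The net flow of $y_h^+$ into each node $v\ne h$ is the sum of $w_Px_P$ over the paths $P\in\mathcal P_h$ with $t(P)=v$.

The load of a relaxed decomposition is

$$L(e)=\sum_{P\text{ free},\ e\in P}w_Px_P+\sum_h\big(y_h^-(e)+y_h^+(e)\big),$$

and its cost is $\sum_e c(e)L(e)$. Cutting each assigned path at its hub gives an initial relaxed decomposition. We denote its load by $L_0$.

The next lemma is the central step. Its proof holds crowded arcs fixed, as Beck and Fiala [3] do, and cuts an ordering into blocks, as Bohus [6] does.

**Lemma 3.2** *Let $(x,y)$ be a relaxed decomposition, let $F$ be its set of fractional paths, and let $r=|F|$. We can find a subspace $Z\subseteq\mathbb R^F$ of dimension at least $r/4$, a linear map $z\mapsto\dot y(z)$, and vectors $a_e\in\mathbb R^F$ with $\|a_e\|_2^2\le R$, such that the following hold for all $z\in Z$ and $\delta\in\mathbb R$.*

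*(a) The pair $(x+\delta z,\ y+\delta\dot y(z))$ satisfies equations 1–3, and $\dot y(z)$ is zero in every coordinate in which $y$ is zero.*

*(b) The load of this pair on an arc $e$ is $L(e)+\delta\,a_e\cdot z$.*

**Proof:** We define $Z$ by three groups of equations.

First, $z$ must sum to zero over the fractional paths of each commodity. These are at most $r/2$ equations.

Second, if an arc $e$ lies on more than $\lambda$ free fractional paths, then $w_Pz_P$ must sum to zero over those paths. By Lemma 3.1 these are at most $r/8$ equations. The contribution of the free paths to the change on any arc is now zero or a sum of at most $\lambda$ terms $w_Pz_P$.

Third, consider one of the functions $y_h^+$. Form the undirected graph on $V$ whose edges are the arcs with $y_h^+(e)>0$. A component not containing $h$ has net inflow zero. By equation 3 it contains no node $t(P)$ with $P\in\mathcal P_h$ and $x_P>0$. Hence the component of $h$ contains $t(P)$ for all $P\in F\cap\mathcal P_h$.

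Take a spanning tree of this component, rooted at $h$. List the paths of $F\cap\mathcal P_h$ according to the positions of their sinks in a preorder of the tree. Cut the list into consecutive blocks of 16 paths, leaving at most 15 at the end. Require that $w_Pz_P$ sum to zero over each block.

Define $\dot y_h^+(z)$ by sending $w_Pz_P$ from $h$ to $t(P)$ along the tree, for every listed $P$. An arc traversed backwards receives the opposite sign. This preserves equation 3 and changes only arcs on which $y_h^+$ is positive.

On a tree arc the change is $\pm\sum w_Pz_P$, summed over the paths whose sinks lie below that arc. These paths form an interval of the list. The blocks inside the interval contribute zero, so at most 30 terms remain.

Treat each $y_h^-$ in the same way, using the sources. Every path appears in at most two lists, so the third group has at most $2r/16$ equations. Therefore

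$$\dim Z\ge r-r/2-r/8-r/8=r/4 .$$

Let $a_e$ be the coefficient vector of all the terms that remain on $e$. Its part on the free paths has squared norm at most $\lambda$. Its part on $\mathcal P_h$ is the sum of two vectors of norm at most $\sqrt{30}$. The parts have disjoint supports, so $\|a_e\|_2^2\le\lambda+2\lambda\cdot120=R$. □

The last few fractional paths will be rounded directly.

**Lemma 3.3** *A relaxed decomposition with $r$ fractional paths can be turned into one with none, without increasing the cost and without changing any load by more than $2r$.*

**Proof:** Decompose each $y_h^-$ into cycles and simple paths ending at $h$. Divide the flow on these paths among the members of $\mathcal P_h$, so that $P$ receives a flow of value $w_Px_P$ from $s(P)$. Do the same for $y_h^+$. For a fractional $P$, write the total load that it receives as $x_P\varphi_P$. If $P$ is free, let $\varphi_P$ equal $w_P$ on $P$ and zero elsewhere. In both cases $0\le\varphi_P\le2$.

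By scaling the flow that $P$ received, we can change $x_P$ to any $x_P'\in[0,1]$ while keeping equations 2 and 3. The load changes by $(x'_P-x_P)\varphi_P$. The fractional numbers of a commodity sum to an integer $j$. Set those of the $j$ paths with the cheapest $\varphi_P$ to 1, and the rest to 0. □

## 4 The algorithm

The algorithm keeps a relaxed decomposition of constant cost and moves $x$ towards an integer vector. As in [17], an exponential length function guides the changes. The choice of direction follows the deterministic discrepancy algorithm of Levy, Ramadas and Rothvoss [12]. Put

$$\beta=\frac{\ln 2m}{\ln p},\qquad \alpha=\sqrt{\frac{\beta}{4R}},\qquad D(e)=L(e)-L_0(e),$$

and define

$$l(e)=\cosh(\alpha D(e)),\qquad l^*=\sum_e l(e),\qquad U=1+\sum_Px_P(1-x_P).$$

Starting from the initial relaxed decomposition, we repeat the iteration in Figure 1.

> Let $F$ be the set of fractional paths, and let $r=|F|$.
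>
> **if** $r<24$ **then** apply Lemma 3.3 and **stop**;
>
> **else begin**
>
> Find $Z$, $\dot y$ and the vectors $a_e$ by Lemma 3.2.
>
> Find an orthonormal basis of the space of all $z\in Z$ with
> $$\sum_e c(e)\,a_e\cdot z=0,\qquad \sum_e\sinh(\alpha D(e))\,a_e\cdot z=0,\qquad \sum_{P\in F}(1-2x_P)z_P=0. \tag{2}$$
> Let $z$ be the basis vector that minimizes $\sum_e l(e)(a_e\cdot z)^2$.
>
> Replace $(x,y)$ by $(x+\delta z,\ y+\delta\dot y(z))$, using the largest $\delta\le2/\sqrt\beta$ for which this is a relaxed decomposition.
>
> **end**

*Figure 1: One iteration of the rounding algorithm.*

**Lemma 4.1** *An iteration with $r\ge24$ leaves the cost unchanged and decreases $U$ by $\delta^2$. Its direction satisfies $\sum_e l(e)(a_e\cdot z)^2\le 8Rl^*/r$.*

**Proof:** The basis has at least $r/4-3\ge r/8$ vectors. Summed over the basis, the quantity being minimized is at most $\sum_e l(e)\|a_e\|_2^2\le Rl^*$. This gives the inequality. The first equation in (2) fixes the cost. By the third equation, $U$ changes by $-\delta^2\|z\|_2^2=-\delta^2$. □

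**Lemma 4.2** *The algorithm stops after $O(m^{3/2})$ iterations, each of which takes polynomially many operations.*

**Proof:** Since $1\le U\le1+p/4$, at most $p\beta/16$ iterations have $\delta=2/\sqrt\beta$. Every other iteration before the last makes a fractional $x_P$ an integer or makes a positive coordinate of $y$ zero. Neither change is undone by a later step along a direction from Lemma 3.2. So there are at most $p+4\lambda m$ such iterations. Now use $p\le2m$ and $\lambda\le\sqrt p$. An iteration consists of graph searches and linear algebra. □

**Remark:** The trees are chosen anew in every iteration. Only the bound on $\|a_e\|_2$ enters the analysis, so the vectors $a_e$ in successive iterations need not be related.

## 5 The size of the error

We bound the error by charging the growth of $l^*$ to the decrease of $U$.

**Lemma 5.1** *No iteration with $r\ge24$ increases $l^*U^\beta$.*

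**Proof:** For $|v|\le1$ we have $\exp(v)\le1+v+v^2$, and hence

$$\cosh(u+v)\le(1+v^2)\cosh u+v\sinh u .$$

Apply this with $u=\alpha D(e)$ and $v=\alpha\delta\,a_e\cdot z$, which satisfies $|v|\le\alpha\delta\sqrt R\le1$. On summing over the arcs, the linear terms cancel by (2). By Lemma 4.1, $l^*$ is multiplied by at most

$$1+\frac{8\alpha^2R\delta^2}{r}=1+\frac{2\beta\delta^2}{r}\le\exp\Big(\frac{\beta\delta^2}{U}\Big),$$

where we used $U\le1+r/4\le r/2$. Meanwhile $U^\beta$ is multiplied by $(1-\delta^2/U)^\beta\le\exp(-\beta\delta^2/U)$. □

**Corollary 5.2** *The algorithm returns a relaxed decomposition with integer $x$, whose cost is at most the initial cost, and whose load satisfies*

$$|L(e)-L_0(e)|\le4\sqrt{R\,\ln p\,\ln 2m}+46 .$$

**Proof:** Initially $l^*=m$ and $U\le p$, so $l^*U^\beta\le mp^\beta=2m^2$. Since $U\ge1$, before the last iteration we have $\exp(\alpha|D(e)|)\le2l^*\le4m^2$. Thus $|D(e)|\le2\ln(2m)/\alpha$, which is the first term. Lemma 3.3 adds at most 46. □

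It remains to round the flows at the hubs. Rounding them independently makes their errors partly cancel. The next lemma does this while controlling the cost.

**Lemma 5.3** *Suppose that each of $y_1,\dots,y_q\in\mathbb R^E$ is given as a convex combination of vectors that differ from it by at most $\gamma$ on every arc. With polynomially many operations we can choose one vector $Y_j$ from each combination so that $\sum_jY_j$ costs no more than $\sum_jy_j$, and differs from it on every arc by at most $\gamma(1+\sqrt{2q\ln(4mq)})$.*

**Proof:** View the $Y_j$ as independent random vectors with means $y_j$, and let $\xi_j=c\cdot(Y_j-y_j)$. Let $-B\le0$ be the smallest value that any $\xi_j$ takes. We may assume that $\xi_1$ takes it, and we fix $Y_1$ accordingly.

Put $W=\sum_{j\ge2}(Y_j-y_j)$, $s=\gamma\sqrt{2q\ln(4mq)}$ and $\theta=s/(q\gamma^2)$. Consider

$$\Phi=\frac1{qB}\sum_{j\ge2}(\xi_j+B)+2\exp(-\theta s)\sum_e\cosh(\theta W(e)).$$

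If $B=0$, then all $\xi_j$ vanish and we omit the first term. Both terms are nonnegative. The first has mean $1-1/q$. By Hoeffding's lemma the second has mean at most $2m\exp(-\theta s+q\theta^2\gamma^2/2)=1/(2q)$.

The method of conditional expectations therefore finds a choice with $\Phi<1$. For this choice $\sum_{j\ge2}\xi_j\le B=-\xi_1$, and $|W(e)|\le s$ for every arc. □

**Lemma 5.4** *Let $f$ be given with a decomposition into cycles and at most $p_0$ paths, where $p_0\ge2$. Put $\bar p=\min\{p_0,2m\}$ and $Q=\min\{p_0,n\log n\}$.*

*(a) If the demands are integers, then for arbitrary real costs we can find an integer flow $g$ with $c(g)\le c(f)$ and*

$$|g(e)-f(e)|=O\big(Q^{1/4}\sqrt{\log\bar p\,\log n}\big).$$

*(b) For arbitrary units and nonnegative costs there is a flow $g$ that routes commodity $i$ on $d_i/w_i$ paths, not necessarily distinct, each carrying $w_i$. It satisfies $c(g)\le c(f)$ and*

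$$g(e)\le f(e)+O\big(Q^{1/4}\log\bar p\,\sqrt{\log n}\big).$$

**Proof:** Apply Lemma 2.4 and, if fractional paths remain, run the algorithm. We have $p\le\bar p$ and $\lambda=O(\sqrt Q)$. By Corollary 5.2 the error so far is within both bounds.

For (a), every $y_h^\pm$ now has integer net flows. So does the circulation formed by the cycles that we set aside. Apply Theorem 2.1 and Lemma 5.3, with $\gamma=1$, to these at most $4\lambda+1$ vectors. This adds error $O(Q^{1/4}\sqrt{\log n})$.

The rounded $y_h^-$ decomposes into integer cycles and one unit path from $s(P)$ to $h$ for each $P\in\mathcal P_h$ with $x_P=1$. Likewise the rounded $y_h^+$ supplies a unit path from $h$ to $t(P)$. Give both paths to the commodity of $P$, and give all cycles to any one commodity. Add the free paths with $x_P=1$ and the units fixed in Section 2. By equation 1 every commodity receives its demand.

For (b), discard the cycles that we set aside and cancel all directed cycles in each $y_h^\pm$. Neither the loads nor the cost increase. Each $y_h^+$ is now an acyclic single-source flow, with a terminal of demand $w_P$ for each $P\in\mathcal P_h$ with $x_P=1$. The same holds for $y_h^-$ with the arcs reversed.

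Use the convex combinations given by Theorem 2.2 in Lemma 5.3, with $\gamma=O(\log\bar p)$. Join the paths at the hubs as before, and shorten the resulting walks to simple paths. □

The number of paths can be much larger than the total demand. We remove this dependence by scaling, as in [13]. The phases run in the opposite order to those of [17]: each one doubles $\sigma$.

**Theorem 5.5** *Let $f$ be a multi-commodity flow with integer demands of total $N$, in a directed or undirected network with nonnegative costs. With polynomially many operations we can find an integer flow $g$ for the same demands such that $c(g)\le c(f)$ and, on every edge, $g(e)-f(e)$ is at most the bound (1). In a directed network the costs may have either sign, and (1) bounds $|g(e)-f(e)|$.*

**Proof:** Consider a directed network first. Lemma 5.4(a) gives the bound $O(n^{1/4}\log^{5/4}n)$.

For the other bound, let $\sigma=2^{-\lceil\log_2n\rceil}$. Apply the lemma to $f/\sigma$ and multiply the result by $\sigma$. This gives a flow in integer multiples of $\sigma$, with error $O(1)$.

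A flow in multiples of $\sigma=2^{-j}$, where $j\ge1$, decomposes into cycles and at most $2^jN$ paths. Divide it by $2\sigma$, apply the lemma, and multiply by $2\sigma$. The result is a flow in multiples of $2\sigma$. Repeat until $\sigma=1$. No phase increases the cost, and the errors sum to a constant times at most

$$\sum_{j\ge1}2^{-j}(2^jN)^{1/4}\sqrt{\log(2^jN)\log n}=O\big(N^{1/4}\sqrt{\log(2N)\log n}\big).$$

Of the two roundings, return the one with the smaller error.

In an undirected network, replace each edge by two opposite arcs of the same cost, and put each commodity's flow on the arc that matches its sign. Round, and then cancel opposite flows within each commodity. The bound at most doubles. □

**Corollary 5.6** *In a directed network with integer demands, the load vector of any multi-commodity flow is a convex combination of load vectors of integer flows, each within (1) of it on every arc.*

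**Proof:** There are finitely many such load vectors. By Theorem 5.5 no cost vector separates the load vector of $f$ from them. □

We can now return to the setting of [17].

**Corollary 5.7** *Consider a directed or undirected concurrent flow problem with uniform capacities, whose demands are integer multiples of $\sigma$ and sum to at most 1. Let $f^*$ be the minimum possible largest load, and fix an optimal dual length function. There is a flow in integer multiples of $\sigma$ that meets the demands, uses only shortest paths, and has largest load at most*

$$f^*+O\big(\sigma^{3/4}\sqrt{\log(2/\sigma)\log n}\big).$$

*For $0<\epsilon\le1/2$, this is at most $f^*+\epsilon$ whenever $\sigma$ is at most a suitable constant times $(\epsilon/\log(n/\epsilon))^{4/3}$.*

**Proof:** Let $f$ be an optimal flow. Apply Theorem 5.5 to $f/\sigma$, with the dual lengths as costs and with $N\le1/\sigma$. Scale back and delete cycles. By complementary slackness $c(f)=\sum_id_i\,\mathrm{dist}(s_i,t_i)$, so a flow of no greater cost uses only shortest paths. □

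**Theorem 5.8** *Let $f$ be a flow of $k$ commodities with arbitrary demands at most $d_{\max}$, in a directed or undirected network with nonnegative costs. There is an unsplittable flow $g$ with $c(g)\le c(f)$ and*

$$g(e)\le f(e)+d_{\max}\cdot O\Big(\min\big\{n^{1/4}\log^{7/4}n,\ \ k^{1/4}\log(2k)\sqrt{\log n}\big\}\Big).$$

**Proof:** Scale so that $d_{\max}=1$, and take $w_i=d_i$. Lemma 5.4(b) gives the first bound.

For the second, use the phases of Theorem 5.5 with part (b) in place of part (a). At scale $\sigma=2^{-j}$, commodity $i$ uses $2^j$ paths carrying $\sigma d_i$ each, so $p_0=2^jk$. The phase that doubles this $\sigma$ has error $O(2^{-j}(2^jk)^{1/4}\log(2^jk)\sqrt{\log n})$, and these errors sum to the second bound. Undirected networks are handled as before. □

## 6 Lower bounds

In this section we construct flows whose integer roundings are confined to a lattice, and we choose the fractional flow far from that lattice. The first lemma combines the trace argument of Chazelle and Lvov [7] with the volume argument of Lovász, Spencer and Vesztergombi [13].

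**Lemma 6.1** *Let $\chi_1,\dots,\chi_p$ be 0–1 vectors with $b$ ones each, such that $\sum_j(\chi_i\cdot\chi_j)^2\le\kappa b^2$ for every $i$. There are an index set $S$ and a rational $x\in[0,1]^S$ such that, for every $X\in\mathbb Z^S$,*

$$\Big\|\sum_{i\in S}(X_i-x_i)\chi_i\Big\|_1\ge\frac{p\sqrt b}{31\kappa}.$$

**Proof:** The matrix $M=\sum_i\chi_i\chi_i^T$ has Frobenius norm at most $b\sqrt{p\kappa}$. If $\Pi$ is an orthogonal projection of rank $r\le p/(4\kappa)$, then

$$\sum_i\|\Pi\chi_i\|_2^2=\mathrm{tr}(\Pi M)\le\sqrt r\cdot b\sqrt{p\kappa}\le pb/2 .$$

So some $\chi_i$ has distance at least $\sqrt{b/2}$ from the range of $\Pi$. We can therefore choose $s>p/(4\kappa)$ of the vectors in turn, each at least this far from the span of the earlier ones. Let $S$ index them. They generate a lattice of determinant at least $(b/2)^{s/2}$.

Let $\rho$ be the largest $\ell_1$-distance from a point of their span to this lattice. The $\ell_1$-balls of radius $\rho$ around the lattice points cover the span. By Theorem 2.3, $(2\rho)^s/s!\ge(b/2)^{s/2}$. Using $s!\ge(s/\mathrm e)^s$ we get

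$$\rho\ge\frac{s\sqrt b}{2\sqrt2\,\mathrm e}>\frac{p\sqrt b}{31\kappa}.$$

Take a point at distance $\rho$, reduce its coefficients modulo 1, and replace them by sufficiently close rationals. □

Our paths are a deterministic variant of those of Bodwin and Hoppenworth [5], which are also used in [4]. They are consistent digital segments in the sense of [8].

Let $b\ge2$ be a power of two. For $0\le\tau<b$, let $\pi(\tau)$ be obtained by reversing the $\log_2b$ binary digits of $\tau$. The *grid* has nodes $(\tau,v)$, with column $0\le\tau\le b$ and height $0\le v<2b$. Step $\tau$ consists of the level arcs from $(\tau,v)$ to $(\tau+1,v)$ and the rising arcs from $(\tau,v)$ to $(\tau+1,v+1)$.

For $0\le j,v<b$, the path $P_{j,v}$ starts at $(0,v)$ and rises exactly in the steps with $\pi(\tau)<j$. We call $j$ its *direction*.

**Lemma 6.2** *The incidence vectors of the paths $P_{j,v}$ on the nodes of columns $1,\dots,b$ satisfy the hypothesis of Lemma 6.1 with $\kappa=9+8\ln b$.*

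**Proof:** Take two paths with directions $j<j'$. The height of the second minus the height of the first never decreases. It increases in every step with $j\le\pi(\tau)<j'$.

This range contains an aligned dyadic interval of some length $2^a>(j'-j)/4$. The steps that $\pi$ maps into that interval form a residue class modulo $b/2^a$. So the two paths share at most $b/2^a<4b/(j'-j)$ nodes.

Paths of one direction are disjoint. Hence the sizes of their intersections with a fixed path sum to at most $b$. For a fixed path of direction $j$, the sum of the squared intersection sizes is thus at most

$$b^2+\sum_{j'\ne j}\frac{4b^2}{|j-j'|}\le(9+8\ln b)\,b^2. \qquad\square$$

**Theorem 6.3** *For every power of two $b\ge2$ there are an acyclic network with $n=\Theta(b^2)$ nodes and $O(n)$ arcs, nonnegative costs, and a flow $f$ with integer demands of total $N=b^2$, with the following property. Every integer flow $g$ with $c(g)\le c(f)$ has an arc on which*

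$$g(e)-f(e)\ge\frac{\sqrt b}{310(9+8\ln b)}=\Omega\Big(\frac{n^{1/4}}{\log n}\Big).$$

*The same holds for an undirected network.*

**Proof:** Take $S$ and $x$ from Lemmas 6.1 and 6.2, with $p=b^2$. In the grid, let level arcs cost 0, and let the rising arcs of step $\tau$ cost $\pi(\tau)+1$.

For each direction $j$, create a commodity of demand $b$ with new nodes $s_j$ and $t_j$. Put $\mu_j=j+1/2$, and add the following arcs:

- an arc from $s_j$ to $(0,v)$ of cost $\mu_jv$, for each $(j,v)\in S$;
- an arc from $(b,v)$ to $t_j$ of cost $\mu_j(2b-v)$, for each $v$;
- a direct arc from $s_j$ to $t_j$ of cost $2b\mu_j-j^2/2$.

A path from $s_j$ to $t_j$ through the grid that rises in a set $T$ of steps costs

$$2b\mu_j+\sum_{\tau\in T}\big(\pi(\tau)-j+\tfrac12\big).$$

This is minimized only by $T=\{\tau:\pi(\tau)<j\}$, and the minimum equals the cost of the direct arc. So the shortest routes of commodity $j$ are the direct arc and the routes along $P_{j,v}$ with $(j,v)\in S$.

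Let $f$ send $x_{j,v}$ along $P_{j,v}$ and the rest of each demand along the direct arc. An integer flow $g$ with $c(g)\le c(f)$ must also use only shortest routes. It sends an integer amount $X_{j,v}$ along each $P_{j,v}$.

Let $\gamma=\max_e(g(e)-f(e))$. The arcs entering a column $\tau\ge1$, together with the direct arcs, number at most $5b$. Both flows put total load $N$ on them, so $|g(e)-f(e)|$ sums to at most $10b\gamma$ over them.

The difference between the flows through a node is the sum of the differences on its entering arcs. Summing over the $b$ columns and using Lemma 6.1, we get

$$10b^2\gamma\ge\frac{b^2\sqrt b}{31\kappa},$$

as claimed.

For the undirected version, place the sources in column $-1$ and the sinks in column $b+1$. Fix $K>2b^2$, and add to the cost of each edge $K$ times the difference between the columns of its ends. A route that only moves forward pays an extra $(b+2)K$. Any other route pays at least $(b+4)K$ extra. The original shortest distances were below $K$, so the shortest routes are unchanged. All cycles have positive cost, and the same argument applies. □

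In this example no flow is cheaper than $f$. So if a random rounding preserves the expected loads, then each of its outcomes has cost $c(f)$ and obeys the lower bound. The exponent in Corollary 5.6 is therefore also best possible.

The network itself can enforce the shortest routes, at the price of more nodes. The extra coordinate used for this follows [5].

**Theorem 6.4** *For infinitely many $n$ there is an acyclic network with $n$ nodes and integer demands in which the minimum largest load over integer flows exceeds the minimum over all flows by $\Omega(n^{1/8}/\log n)$.*

**Proof:** Give the grid a third coordinate $0\le\omega<2b^2$. A level arc keeps $\omega$ fixed, and a rising arc of step $\tau$ increases it by $\pi(\tau)$. Start a path of every direction $j$ at every node $(0,v,\omega)$ with $v<b$ and $\omega<b^2$. This gives $p=b^4$ paths.

Each of them is the only path between its ends. Indeed, any path with the same ends rises in $j$ steps whose $\pi$-values sum to $j(j-1)/2$, and these values must be $0,\dots,j-1$. The proof of Lemma 6.2 applies unchanged. Take $S$ and $x$ from Lemma 6.1.

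Use two copies of this grid. For each $P\in S$, create a commodity of demand 1 whose new source and sink are joined to the ends of $P$ in both copies. It has exactly two routes. Let $f$ send $x_P$ through the first copy and $1-x_P$ through the second. All loads are at most $b$.

Each copy has $4b^4$ nodes in columns $1,\dots,b$. By Lemma 6.1, any integer flow differs from $f$ by at least $\sqrt b/(124\kappa)$ at one of these nodes. The differences in the two copies are opposite, so in one copy this difference is an excess. At most two arcs enter the node, and one of them has excess at least $\sqrt b/(248\kappa)$.

Finally, add demand $b-\lceil f(e)\rceil$ from the tail to the head of each arc $e$. The network is layered, so this demand can only use $e$. All fractional loads now lie in $(b-1,b]$, while every integer flow has a load above $b-1+\sqrt b/(248\kappa)$. Since $n=\Theta(b^4)$, the theorem follows. □

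**Remark:** The exchange of arcs between commodities is necessary for Theorem 5.5. Take $b$ layers of two disjoint arcs, marked $+$ and $-$, and join consecutive layers completely. Give each of $b$ unit commodities its own source and sink. Send half of commodity $i$ along the path spelled by row $i$ of a Hadamard matrix $H$, and half along the complementary path.

A rounding that keeps each commodity on its own arcs amounts to a sign vector $\eta$. Its errors on the two arcs of layer $\tau$ are $\pm(H^T\eta)_\tau/2$. Since $\|H^T\eta\|_2^2=b^2$, some load grows by at least $\sqrt b/2$, although $N=b$ and $n=O(b)$.

## References

[1] D. Alemán Espinosa and N. Schlomberg. Pinning on tight cuts: improved algorithm and bounds for unsplittable multicommodity flows in outerplanar graphs. ICALP 2026; arXiv:2606.04456.

[2] N. Bansal and V. Nagarajan. Approximation-friendly discrepancy rounding. IPCO 2016; arXiv:1512.02254.

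[3] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1981.

[4] G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay and C. Wang. The discrepancy of shortest paths. ICALP 2024; arXiv:2401.15781.

[5] G. Bodwin and G. Hoppenworth. Folklore sampling is optimal for exact hopsets: confirming the $\sqrt n$ barrier. FOCS 2023.

[6] G. Bohus. On the discrepancy of 3 permutations. *Random Structures and Algorithms* 1, 1990.

[7] B. Chazelle and A. Lvov. A trace bound for the hereditary discrepancy. *Discrete and Computational Geometry* 26, 2001.

[8] T. Christ, D. Pálvölgyi and M. Stojaković. Consistent digital line segments. *Discrete and Computational Geometry* 47, 2012.

[9] C. Deng, J. Gao, J. Upadhyay and C. Wang. Differentially private range query on shortest paths. WADS 2023.

[10] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani and V. V. Vazirani. Global wire routing in two-dimensional arrays. *Algorithmica* 2, 1987.

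[11] N. Kumar and C. Swamy. Single-source minimum-cost unsplittable flow in general directed graphs. arXiv:2612.31717, 2026.

[12] A. Levy, H. Ramadas and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. IPCO 2017.

[13] L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7, 1986.

[14] M. Majthoub Almoghrabi, M. Skutella and P. Warode. Integer and unsplittable multiflows in series-parallel digraphs. IPCO 2025.

[15] M. Meyer and A. Pajor. Sections of the unit ball of $\ell_p^n$. *Journal of Functional Analysis* 80, 1988.

[16] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7, 1987.

[17] É. Tardos. Improved approximation algorithm for concurrent multi-commodity flows. Technical report, Cornell University, 1989.
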